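\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\begin{document}

\title{From Linear Codes to Moduli of Equal Magnitude: A Fast Complex-Valued Robust Chinese Remainder Theorem at the Wrapped Gaussian Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the complex-valued robust Chinese remainder theorem (C-CRT) with a large number $L$ of moduli of magnitude at most $\Delta$. The remainder errors are independent wrapped complex Gaussian variables whose standard deviation is a fixed fraction of $\Delta$. The exponential growth rate of the dynamic range is then at most the capacity $C$ of the wrapped Gaussian channel. We show that every linear code of sufficiently large length $m\le L^{1/4}$ and alphabet size at most $m$ can be converted, together with its decoder, into $L$ Gaussian integer moduli of equal magnitude, with a rate loss of at most $m^{-1/3}$. Such moduli need only phase shifts and identical self-reset analog-to-digital converters. Polar codes then give a deterministic polynomial-time construction with dynamic range at least $\Delta\exp(LC-L^{1-c})$, where $c>0$ is an absolute constant. With probability at least $1-\exp(-L^c)$, its exact maximum likelihood estimate is robust and is computed in $O(L\ln L\ln\ln L)$ arithmetic operations, plus $O(L)$ per bit of precision. Finally, for rates close to $C$ and with no limit on complexity, we determine the optimal exponent of the failure probability. It is attained by moduli of equal magnitude, and it is at least twice the exponent of any system that folds the real and imaginary parts separately.
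\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} Chinese remainder theorem (CRT) recovers a large number from its remainders. In phase unwrapping, ranging and modulo sampling, every remainder is noisy, and a robust CRT is needed. In \cite{Wang_2010}, a closed-form robust CRT is given for moduli that are a common factor times pairwise coprime integers. In \cite{Wang_2015}, a fast maximum likelihood estimation (MLE) algorithm is given for the same moduli, and in \cite{Xiao_2014} more general moduli are treated in several stages. For bounded errors, the trade-off between the dynamic range and the error bound of given moduli is determined in \cite{Xiao_2017,Guo_tradeoff}, and optimal sets of up to four moduli of the common-factor type are found in \cite{Yan_2025}. For arbitrary moduli, least squares reconstruction is a closest lattice point problem \cite{Akhlaq_2015}.

Gaussian integer moduli were introduced for multi-channel self-reset analog-to-digital converters (SR-ADCs) in \cite{Gong_2021}, where each modulus is realized by a phase shift and two SR-ADCs. Li, Sun, Liao and Xia \cite{Li_2025} obtained a fast MLE algorithm for this complex-valued CRT (C-CRT). They use moduli of the common-factor type and approximate the wrapped Gaussian density by its largest term. Their examples and simulations indicate that a C-CRT is better than two real-valued CRTs. A related comparison for matrix moduli and bounded errors is made in \cite{Guo_MD}.

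These works raise two questions. Given $L$ channels with a prescribed range and noise level, how large can the dynamic range be, and can this limit be reached with a fast MLE algorithm? And how much is gained by complex moduli when the best systems of each kind are compared? We answer both for independent wrapped Gaussian errors, when the ratio of the noise level to the SR-ADC range $\Delta$ is fixed and $L$ is large. A standard argument shows that the dynamic range is at most $\Delta e^{L(C+o(1))}$, where $C$ is the capacity of the wrapped Gaussian channel (Theorem \ref{th_converse}). Attaining this bound is not an ordinary coding problem, because there is no encoder. The analog input reaches every channel directly, and only the moduli can be chosen.

There are three main results. First, a linear code of large length $m\le L^{1/4}$ and alphabet size at most $m$ can be converted into $L$ Gaussian integer moduli of equal magnitude and almost the same rate (Theorem \ref{th_transfer}). The reconstruction uses the decoder of the code as a black box. All SR-ADCs are identical, a situation in which real moduli give no extension of the range at all. Second, polar codes yield moduli within $L^{-c}$ of the capacity whose exact MLE is, with high probability, robust and computable in a nearly linear number of operations (Theorem \ref{th_main}). Thus a number of channels polynomial in $1/\epsilon$ suffices for a gap $\epsilon$. Third, we find the optimal failure exponent at rates close to $C$ (Theorem \ref{th_exponent}). If $P$ is the failure probability of the best separable system, then suitable complex moduli achieve $P^{2-o(1)}$ or less. The third result is an existence result and uses exhaustive search.

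Several earlier ideas are close to this work or are used in it. Residue codes were proposed as analog error-correcting codes of exponential range in \cite{Fiete_2011}. Multipliers in geometric progression appear in shift-map codes \cite{VC_2003} and in Kitaev's phase estimation \cite{Kitaev_1995}, which we use for the pilot channels. In \cite{SVC_2011}, every lattice is approximated, up to similarity, by projections of the cubic lattice. This links moduli to codes when $L$ is fixed and the noise tends to zero, whereas our conversion works at a fixed noise level. The rotations in Property \ref{pr_cordic} are Volder's \cite{Volder_1959}. The codes in Section \ref{sec_polar} are the polar lattices of \cite{Liu_2019}, built on \cite{Forney_2000,Arikan_2009} and analyzed as in \cite{GX_2015}. Section \ref{sec_exp} adapts the random coding and sphere-packing methods \cite{Gallager_1968}, which are applied to parameter estimation with freely designed signals in \cite{Merhav_2012}.

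The paper proceeds as follows. Section \ref{sec_problem} describes the problem and the upper bound. Section \ref{sec_transfer} converts codes into moduli. Section \ref{sec_main} gives the capacity-achieving MLE C-CRT. Section \ref{sec_exp} compares complex-valued and real-valued moduli.

\textit{Notations}: Sans serif letters such as $\mathsf N$ denote complex numbers, and bold letters denote vectors and matrices. We write $\mathbb Z[\mathrm i]$ for the Gaussian integers, $\mathbb T=\mathbb R/\mathbb Z$, and $|\mathsf z|_\infty=\max\{|\mathrm{Re}(\mathsf z)|,|\mathrm{Im}(\mathsf z)|\}$. The sign $\equiv$ means equality modulo $\mathbb Z$ in every real coordinate, and $\|x\|$ is the distance from $x$ to $\mathbb Z$. An \emph{operation} is an arithmetic operation, comparison or rounding on real numbers, or an evaluation of an elementary function, of a wrapped Gaussian density or of its derivative. Constants in $O(\cdot)$ and $\Omega(\cdot)$, and the meaning of ``sufficiently large'', may depend on the parameters that are declared fixed.

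\section{Problem Description and an Upper Bound}\label{sec_problem}
This section states the model, lists three elementary properties, and bounds the dynamic range.

\subsection{Problem Description and SR-ADCs}
Let $\mathsf M_1,\ldots,\mathsf M_L$ be nonzero complex moduli, not necessarily distinct, with $|\mathsf M_i|\le\Delta$. The unknown $\mathsf N$ lies in
$$\mathcal F_D=\{a+b\mathrm i:0\le a,b\le D\}.$$
We call $D$ the \emph{dynamic range} and $\frac1L\ln(D/\Delta)$ the \emph{rate}. As in \cite{Li_2025}, we observe the remainders $\tilde{\mathsf r}_i$ of $\mathsf N+\mathsf W_i$ modulo $\mathsf M_i\mathbb Z[\mathrm i]$. The real and imaginary parts of all the $\mathsf W_i$ are independent Gaussian variables with mean $0$ and variance $\sigma^2$. Throughout the paper,
$$u=\sigma/\Delta>0$$
is fixed and known. The problem does not change when all quantities are multiplied by the same positive number, so Gaussian integer moduli are understood in a suitable unit. For a fixed tolerance $\tau>0$, the \emph{failure probability} of an estimate $\hat{\mathsf N}$ is
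$$\sup_{\mathsf N\in\mathcal F_D}\Pr\{|\hat{\mathsf N}-\mathsf N|>\tau\Delta\}.$$

Dividing by the moduli gives
\begin{equation}\label{eq_model}
\mathsf y_i=\tilde{\mathsf r}_i/\mathsf M_i\equiv\mathsf N/\mathsf M_i+\mathsf w_i,\qquad i=1,\ldots,L.
\end{equation}
The wrapped Gaussian probability density function (pdf) on $\mathbb T$ with parameter $v$ is
$$f_v(w)=\frac1{\sqrt{2\pi}\,v}\sum_{k\in\mathbb Z}e^{-(w+k)^2/(2v^2)}=\sum_{h\in\mathbb Z}e^{-2\pi^2v^2h^2}e^{2\pi\mathrm ihw}.$$
Put $f=f_u$ and $F(\mathsf w)=f(\mathrm{Re}(\mathsf w))f(\mathrm{Im}(\mathsf w))$. If $|\mathsf M_i|=\Delta$ for all $i$, then every $\mathsf w_i$ has pdf $F$, and the exact log likelihood function is
\begin{equation}\label{eq_ll}
\mathcal L(\mathsf z)=\sum_{i=1}^L\ln F(\mathsf y_i-\mathsf z/\mathsf M_i).
\end{equation}
A maximizer of $\mathcal L$ over $\mathcal F_D$ is denoted by $\hat{\mathsf N}_{\rm MLE}$. Define
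$$C(v)=\int_{\mathbb T}f_v\ln f_v,\qquad C=C(u)>0,\qquad J=\int_{\mathbb T}\frac{(f')^2}{f},\qquad\lambda=\max_{\mathbb T}\frac{|f'|}{f}.$$
Here $C$ is the capacity in nats of the additive noise channel on $\mathbb T$ \cite{Forney_2000}, and $J$ is its Fisher information.

\subsection{Basic Properties}
The proofs of the next three properties are given in Appendix A.

\begin{property}\label{pr_offset}
Let $\mathbf w\in\mathbb T^n$ have independent coordinates with pdf $f$. For every deterministic offset $\mathbf o\in\mathbb R^n$ and every measurable set $\mathcal A$,
$\Pr\{\mathbf w+\mathbf o\in\mathcal A\}\le e^{\lambda\sum_j|o_j|}\Pr\{\mathbf w\in\mathcal A\}$.
\end{property}

\begin{property}\label{pr_mean}
Let $y_j\equiv x+w_j$, $j=1,\ldots,K$, with independent noises of pdf $f$. The circular mean $\hat x=\frac1{2\pi}\arg\sum_je^{2\pi\mathrm iy_j}$ satisfies $\Pr\{\|\hat x-x\|>\delta\}\le4e^{-\kappa K\delta^2}$ for $0<\delta\le\frac14$, where $\kappa=4e^{-4\pi^2u^2}$.
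\end{property}

\begin{property}\label{pr_cordic}
For an integer $b\ge0$, the Gaussian integers
\begin{equation}\label{eq_cordic}
\mathsf M=\prod_{l=0}^b(2^l\pm\mathrm i)
\end{equation}
have the same magnitude $\Delta$ for all choices of signs. For every $\theta\in[-\frac\pi2,\frac\pi2]$, a greedy choice of the signs gives $|\Delta/\mathsf M-e^{\mathrm i\theta}|\le2^{-b}$.
\end{property}

\subsection{Upper Bound on the Dynamic Range}
We state the usual strong converse for a general noise pdf, since Section \ref{sec_exp} needs this form.

\begin{proposition}\label{prop_converse}
Fix a positive continuous pdf $g$ on $\mathbb T$, $d\in\{1,2\}$, $\tau>0$ and $R>\int g\ln g$. Let $\mathbf x$ be uniform on $[0,e^{LR}]^d$, and let $\mathbf y=\mathbf a(\mathbf x)+\mathbf w\in\mathbb T^{dL}$, where $\mathbf a$ is measurable and the noise coordinates have pdf $g$ and are independent of each other and of $\mathbf x$. Then $\Pr\{|\hat{\mathbf x}-\mathbf x|\le\tau\}=O(e^{-\Omega(L)})$, uniformly over $\mathbf a$ and over all estimates $\hat{\mathbf x}$ based on $\mathbf y$, randomized or not.
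\end{proposition}

\begin{IEEEproof}
By averaging, we may assume that the estimate is deterministic. Choose $R'$ with $\int g\ln g<R'<R$. By Hoeffding's inequality, $\prod_jg(w_j)>e^{dLR'}$ has probability $e^{-\Omega(L)}$. Outside this event, the joint pdf of $(\mathbf x,\mathbf y)$ is at most $e^{-dL(R-R')}$. The set of pairs with $|\hat{\mathbf x}(\mathbf y)-\mathbf x|\le\tau$ has volume at most $(2\tau)^d$, and the claim follows.
\end{IEEEproof}

\begin{theorem}\label{th_converse}
Fix $u,\tau>0$ and $R>C$. For all complex moduli with $|\mathsf M_i|\le\Delta$, all $D\ge\Delta e^{LR}$ and all estimates, the failure probability is $1-O(e^{-\Omega(L)})$.
\end{theorem}

\begin{IEEEproof}
The noise in (\ref{eq_model}) has parameter $\sigma/|\mathsf M_i|\ge u$. It can therefore be produced by adding independent noise to a noise with pdf $F$, and the added noise can be regarded as a randomization of the estimate. Apply Proposition \ref{prop_converse} with $g=f$, $d=2$ and $\mathbf x=\mathsf N/\Delta$.
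\end{IEEEproof}

\textbf{Remark 1}: The moduli in \cite{Li_2025} are $M\mathsf\Gamma_i$ with pairwise coprime non-units $\mathsf\Gamma_i$, and $D=M\prod_i|\mathsf\Gamma_i|$. At most two non-associate Gaussian primes have the same magnitude. Hence $D/\Delta\ge\lfloor(L-1)/2\rfloor!$ for $\Delta=\max_i|M\mathsf\Gamma_i|$. By Theorem \ref{th_converse}, these moduli cannot be used over their full range when $u$ is fixed and $L$ is large.

\section{From Linear Codes to Moduli of Equal Magnitude}\label{sec_transfer}
We first state the conversion theorem. We then solve a real-valued problem with integer multipliers, and finally realize these multipliers by phase shifts.

\subsection{The Conversion Theorem}
A \emph{linear code} of length $m$ is given by $k$ integers $q_i$ and vectors $\mathbf g_i\in\{0,\ldots,q_i-1\}^m$, where $1\le k\le m$ and $2\le q_i\le m$. The message $(d_1,\ldots,d_k)$, $d_i\in\{0,\ldots,q_i-1\}$, has the codeword
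\begin{equation}\label{eq_codeword}
\sum_{i=1}^k\frac{d_i}{q_i}\mathbf g_i\in\mathbb T^m .
\end{equation}
The rate of the code is $R_{\rm c}=\frac1m\sum_i\ln q_i\le\ln m$. When all $q_i$ equal a prime $q$, this is a linear code over $\mathbb F_q$ with $q$-ary phase shift keying. A decoder has \emph{error probability} $\varepsilon$ if it recovers every message with probability at least $1-\varepsilon$ when independent noises with pdf $f$ are added to (\ref{eq_codeword}). Let $\mathbf G$ be the matrix with columns $\mathbf g_i$.

\begin{theorem}\label{th_transfer}
Fix $u>0$, let $m$ be sufficiently large, and let $L\ge m^4$. Take any linear code of length $m$ and rate $R_{\rm c}$ as above, and any decoder with error probability $\varepsilon$. In time polynomial in $L$, one can compute Gaussian integers $\mathsf M_1,\ldots,\mathsf M_L$ of a common magnitude $\Delta$, not necessarily distinct, and a number $D\ge\Delta$ with
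$$\tfrac1L\ln(D/\Delta)\ge R_{\rm c}-m^{-1/3},$$
for which the following holds. There is an estimate $\tilde{\mathsf N}$ such that, whenever $|\mathsf N|\le5D$,
$$\Pr\{|\tilde{\mathsf N}-\mathsf N|>\Delta/m\}=O\big(L\varepsilon+Le^{-\Omega(\sqrt m)}\big).$$
It is computed with at most $2L/m$ calls of the decoder, as many products of $\mathbf G$ with a real vector, and $O(L)$ further operations.
\end{theorem}

The disc $|\mathsf N|\le5D$ contains $\mathcal F_D$. The extra room is used in Section \ref{sec_mle}.

\subsection{Coding the Digits of a Real Number by Integer Multipliers}
Suppose that we can observe $hx$ modulo $1$, with noise, for integers $h$ chosen in advance. The digits of $x$ are not linear functions of $x$, so they cannot be encoded directly. However, if $qx$ is known modulo $1$, then $x$ is known up to a multiple of $1/q$, and this unknown multiple does enter $hx$ linearly. We therefore cut the digits of $x$ into $k$ runs. Pilot channels estimate the fractional part that follows each run. One codeword then reveals the last digit of every run, which extends the known fractional parts and prepares the next codeword.

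Let
$$Q_0=1,\quad Q_i=q_i^mQ_{i-1},\quad Q=Q_k=e^{m^2R_{\rm c}},\quad K=\lceil\sqrt m\,\rceil,\quad l_0=\lceil2\log_2m\rceil .$$
The list of multipliers has two parts.
\begin{itemize}
\item \emph{Pilots}: the integers $2^lQ_i$ for $1\le i\le k$ and $0\le l\le l_0$, each repeated $K$ times.
\item \emph{Blocks}: for $t=0,\ldots,m-1$, the $m$ entries of the vector $\mathbf h_t=\sum_{i=1}^kQ_{i-1}q_i^t\,\mathbf g_i$.
\end{itemize}
The length of the list is
\begin{equation}\label{eq_n}
n=m^2+k(l_0+1)K=m^2+O(m^{3/2}\ln m),
\end{equation}
and its entries $h_1,\ldots,h_n$ lie between $0$ and $H=2m^2Q$.

\begin{example}
To illustrate the blocks, take the binary code with $m=3$, $\mathbf g_1=(1,0,1)$ and $\mathbf g_2=(0,1,1)$. Then $Q_1=8$, $Q_2=64$ and $\mathbf h_t=2^t(1,8,9)$. Write $x=0.x_1x_2\ldots$ in binary, and suppose that $8x$ and $64x$ are known modulo $1$. After the known terms are removed, $\mathbf h_2x$ becomes $\frac12(x_3,x_6,x_3+x_6)$, which is a codeword. Decoding it gives $4x$ and $32x$ modulo $1$. In the same way, $\mathbf h_1x$ then gives $(x_2,x_5)$, and $\mathbf h_0x$ gives $(x_1,x_4)$.
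\end{example}

\begin{proposition}\label{prop_digits}
Let $m\ge32$, $x\in\mathbb R$ and $y_j\equiv h_jx+o_j+w_j$ for $j=1,\ldots,n$. Assume that the $w_j$ are independent with pdf $f$, and that the unknown offsets $o_j$ are deterministic, satisfy $|o_j|\le1/m$, and are equal for equal multipliers. Then one can compute $\hat x$ with $\|\hat x-x\|\le1/Q$, except with probability $O(m\varepsilon+ne^{-\Omega(\sqrt m)})$. This takes $m$ decoder calls, $m$ products with $\mathbf G$, and $O(n)$ further operations.
\end{proposition}

\begin{IEEEproof}
\emph{Pilots.} By Property \ref{pr_mean} with $\delta=\frac1{32}$, except with probability $O(ne^{-\Omega(\sqrt m)})$, the circular means estimate all the numbers $2^lQ_ix$ modulo $1$ to within $\frac1{16}$. Condition on pilot noises for which this holds.

Fix $i$, and let $l$ decrease from $l_0-1$ to $0$. An estimate of $2^{l+1}Q_ix$ with error $e$, $|e|\le\frac1{16}$, has two halves in $\mathbb T$. One of them estimates $2^lQ_ix$ with error $e/2$. This half is within $\frac18$ of the circular mean for $2^lQ_ix$, and the other half is at distance at least $\frac38$ from it, so we can select it. We end with a known number
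$$v_{i,m}\in[0,1),\qquad v_{i,m}\equiv Q_ix+e_i,\qquad|e_i|\le2^{-l_0}\le m^{-2}.$$

\emph{Blocks.} For $0\le t<m$, define $v_{i,t}\in[0,1)$ by
$$v_{i,t}\equiv Q_{i-1}q_i^tx+e_iq_i^{t-m}.$$
Since $q_iv_{i,t}\equiv v_{i,t+1}$, the number $d_{i,t}=q_iv_{i,t}-v_{i,t+1}$ lies in $\{0,\ldots,q_i-1\}$. Let $\mathbf y_t$, $\mathbf o_t$ and $\mathbf w_t$ be the observations, offsets and noises of block $t$. As the $\mathbf g_i$ are integer vectors,
\begin{equation}\label{eq_block}
\mathbf y_t-\sum_i\frac{v_{i,t+1}}{q_i}\mathbf g_i\equiv\sum_i\frac{d_{i,t}}{q_i}\mathbf g_i+\mathbf w_t+\Big(\mathbf o_t-\sum_ie_iq_i^{t-m}\mathbf g_i\Big).
\end{equation}
The entries of $q_i^{t-m}\mathbf g_i$ lie in $[0,1)$. Hence each of the $m$ entries of the last term has magnitude at most $1/m+k/m^2\le2/m$. Given the pilot noises, this term and the message $(d_{i,t})_i$ are deterministic. By Property \ref{pr_offset}, the decoder applied to (\ref{eq_block}) returns this message except with probability $e^{2\lambda}\varepsilon$. Suppose that it does so for all $t$. Then, for $t=m-1,\ldots,0$ in turn, we can form the left side of (\ref{eq_block}), decode it, and compute $v_{i,t}=(d_{i,t}+v_{i,t+1})/q_i$.

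\emph{Joining the runs.} We compute numbers $a_i\equiv Q_ix+e_kQ_i/Q$ for $i=k,\ldots,0$, starting with $a_k=v_{k,m}$. Given $a_i$, we have
$$a_i-v_{i,m}\equiv\xi_i,\qquad\text{where }\xi_i=e_kQ_i/Q-e_i .$$
Since $|\xi_i|<\frac12$, rounding gives $\xi_i$ exactly. Then
$$a_{i-1}=v_{i,0}+\xi_iq_i^{-m}\equiv Q_{i-1}x+e_kQ_{i-1}/Q,$$
as required. The estimate $\hat x=a_0$ has error $|e_k|/Q\le1/Q$. The failure probability and the operation count follow by adding over the three steps.
\end{IEEEproof}

\subsection{Realization by Phase Shifts}
Channels of equal magnitude can only multiply the input by numbers $e^{\mathrm i\theta}$. For small $\theta$, we have $\mathsf ze^{\mathrm i\theta}\approx\mathsf z+\mathrm i\theta\mathsf z$, and the term $\mathsf z$ can be removed modulo $\mathbb Z[\mathrm i]$ by a reference channel. This leaves a real multiplier $\theta$. The error of the approximation is small only if the unknown part of $\mathsf z$ is much smaller than $\theta^{-2}$, so we proceed from coarse to fine scales.

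\begin{IEEEproof}[Proof of Theorem \ref{th_transfer}]
\emph{The moduli.} Let
$$U_s=mH^2(Q/4)^s,\qquad S'=\lceil\log_2(4U_0)\rceil,\qquad S=\lfloor(L-m^3-S'K)/n\rfloor .$$
Note that $Q\ge2^m$ and $S'=O(m^2\ln m)$. We assign an angle in $[0,\frac\pi2]$ to each of the $L$ channels.
\begin{itemize}
\item \emph{Coded channels}: for $s=1,\ldots,S$, the $n$ angles $h_j/(4U_s)$.
\item \emph{Halving channels}: for each $U=U_02^{-j}$, $0\le j<S'$, the angle $\theta$ with $|e^{\mathrm i\theta}-1|=1/(4U)$, repeated $K$ times. It exists because $U>\frac14$.
\item \emph{Reference channels}: the angle $0$ for all remaining channels, of which there are at least $m^3$.
\end{itemize}
Apply Property \ref{pr_cordic} to each angle with $b=\lceil\log_2(4mU_S)\rceil$. This gives, in polynomial time, moduli of a common magnitude $\Delta$, with equal moduli for equal angles. Set $D=\Delta U_S/5\ge\Delta$. By (\ref{eq_n}) and $L\ge m^4$, we have $S=Lm^{-2}(1-O(m^{-1/2}\ln m))$. Thus
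$$\ln(D/\Delta)\ge S(m^2R_{\rm c}-\ln4)\ge L\big(R_{\rm c}-O(m^{-1/2}\ln^2m)\big),$$
which gives the stated rate for large $m$.

Let $\mathsf z=\mathsf N/\Delta$, so that $|\mathsf z|\le U_S$. A channel with angle $\theta$ observes $\mathsf ze^{\mathrm i\theta}$ modulo $\mathbb Z[\mathrm i]$, plus noise, plus an offset of magnitude at most $U_S2^{-b}\le\frac1{4m}$.

\emph{Step 1: the reference.} Apply Property \ref{pr_mean} with $\delta=\frac1{4m}$ to both coordinates of the reference channels. Except with probability $O(e^{-\Omega(m)})$, we obtain $\hat{\mathsf r}\equiv\mathsf z+\mathsf e$ with $|\mathsf e|_\infty\le\frac1{2m}$. For any known $\mathsf z'$, the observation $\mathsf y$ of a channel with angle $\theta$ then satisfies
\begin{equation}\label{eq_reduce}
\mathsf y-\hat{\mathsf r}-\mathsf z'(e^{\mathrm i\theta}-1)\equiv(\mathsf z-\mathsf z')(e^{\mathrm i\theta}-1)+\mathsf o+\mathsf w,\qquad|\mathsf o|_\infty\le\tfrac3{4m}.
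\end{equation}

\emph{Step 2: the coded channels.} Let $s=S,\ldots,1$ in turn. Suppose that we know $\mathsf z'$ with $|\mathsf z-\mathsf z'|_\infty\le U_s$. For $s=S$, take $\mathsf z'=0$. Put $\mathsf x=\mathrm i(\mathsf z-\mathsf z')/(4U_s)$, so that $|\mathsf x|_\infty\le\frac14$. For $\theta=h_j/(4U_s)$,
$$\big|(\mathsf z-\mathsf z')(e^{\mathrm i\theta}-1)-h_j\mathsf x\big|\le\sqrt2\,U_s\frac{\theta^2}2\le\frac{H^2}{16U_s}\le\frac1{16m}.$$
Hence (\ref{eq_reduce}) equals $h_j\mathsf x$ plus noise plus an offset of at most $1/m$ in each coordinate. Condition on the noises of the channels used earlier. Then $\mathsf x$ and the offsets are deterministic, equal multipliers have equal offsets, and the present noises are still independent with pdf $F$. Proposition \ref{prop_digits} gives both coordinates of $\mathsf x$ modulo $1$ to within $1/Q<\frac14$. As $|\mathsf x|_\infty\le\frac14$, the representatives in $[-\frac12,\frac12)$ have the same accuracy. We obtain a new $\mathsf z'$ with $|\mathsf z-\mathsf z'|_\infty\le4U_s/Q=U_{s-1}$.

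\emph{Step 3: the halving channels.} Suppose that $|\mathsf z-\mathsf z'|_\infty\le U$, starting with $U=U_0$. For the angle that belongs to $U$, the number $(\mathsf z-\mathsf z')(e^{\mathrm i\theta}-1)$ has magnitude at most $\frac{\sqrt2}4$. Condition again on the earlier noises. Except with probability $O(e^{-\Omega(\sqrt m)})$, the circular means of (\ref{eq_reduce}) give the coordinates of this number to within $\frac1{16}$. There is no ambiguity modulo $1$, because $\frac{\sqrt2}4+\frac1{16}<\frac12$. Dividing by $e^{\mathrm i\theta}-1$ gives a new $\mathsf z'$ with $|\mathsf z-\mathsf z'|\le4U\frac{\sqrt2}{16}<U/2$. After $S'$ steps, $|\mathsf z-\mathsf z'|_\infty\le\frac14$.

\emph{Step 4: the output.} The point congruent to $\hat{\mathsf r}$ that is nearest to $\mathsf z'$ is now $\mathsf z+\mathsf e$. Let $\tilde{\mathsf N}$ be $\Delta$ times this point. Then $|\tilde{\mathsf N}-\mathsf N|\le\Delta/m$.

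Proposition \ref{prop_digits} is used $2S\le2L/n\le2L/m^2$ times. Adding the costs and the conditional failure probabilities of all steps completes the proof.
\end{IEEEproof}

\section{Capacity-Achieving MLE C-CRT and Its Fast Algorithm}\label{sec_main}
We now choose the code, pass from the estimate $\tilde{\mathsf N}$ to the exact MLE, and combine the results.

\subsection{Choice of the Code}\label{sec_polar}
Let $m=2^\nu$, and let $\mathbf g_1,\ldots,\mathbf g_m\in\{0,1\}^m$ be the rows of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)^{\otimes\nu}$. For a symmetric binary-input channel $W$, let $I(W)$ be its capacity in bits, and let $Z_i(W)$ be the Bhattacharyya parameter of its $i$-th synthetic channel \cite{Arikan_2009}. We use three known facts.
\begin{itemize}
\item[(P1)] For any index set $\mathcal A$ and any bits $(b_i)_{i\in\mathcal A}$, successive cancellation recovers the bits from the transmission of $\sum_{i\in\mathcal A}b_i\mathbf g_i\bmod2$ over $W$. It takes $O(m\ln m)$ operations and errs with probability at most $\sum_{i\in\mathcal A}Z_i(W)$ \cite{Arikan_2009}.
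\item[(P2)] If $W'$ is a degraded version of $W$, then $Z_i(W)\le Z_i(W')$ for all $i$ \cite{KU_2010}.
\item[(P3)] There are absolute constants $c_0\in(0,1)$ and $m_0$ such that, for every $W$ and $m\ge m_0$, at least $m(I(W)-m^{-c_0})$ indices satisfy $Z_i(W)\le2^{-m^{c_0}}$.
\end{itemize}
Fact (P3) is a form of the main estimate of \cite{GX_2015}. We need constants that do not depend on $W$, so Appendix B includes its derivation.

\begin{proposition}\label{prop_polar}
Fix $u>0$. For every sufficiently large $m=2^\nu$, one can construct in deterministic polynomial time a linear code of length $m$ with $R_{\rm c}\ge C-m^{-c_0/2}$ and a decoder with $\varepsilon\le\exp(-m^{c_0/2})$. A decoder call and a product with $\mathbf G$ take $O(m\ln m\ln\ln m)$ operations.
\end{proposition}

\begin{IEEEproof}
Let $r=\lceil\log_2\ln m\rceil$. For $l=1,\ldots,r$, let $W_l$ map a bit $b$ to $b/2+2^{l-1}w\in\mathbb T$, where $w$ has pdf $f$. This channel is symmetric, and its noise has pdf $f_v$ with $v=2^{l-1}u$. Thus $W_{l+1}$ is a degraded version of $W_l$. For a uniform input, the output pdf is $\frac12(f_v(y)+f_v(y-\frac12))=f_{2v}(2y)$. Hence $I(W_l)\ln2=C(v)-C(2v)$. Since $C(v)\le\int f_v^2-1=2\sum_{h\ge1}e^{-4\pi^2v^2h^2}$, we have
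\begin{equation}\label{eq_levels}
\ln2\sum_{l=1}^rI(W_l)=C-C(2^ru)\ge C-1/m
\end{equation}
for large $m$.

Put $\zeta=2^{-m^{c_0}}$. As shown in Appendix B, every $Z_i(W_l)$ can be computed to within a factor $2$ in polynomial time. Let $r_i$ be the largest $l$ whose computed value is at most $2\zeta$, and let $r_i=0$ if there is none. By (P2), $Z_i(W_l)\le4\zeta$ for all $l\le r_i$. Conversely, $Z_i(W_l)\le\zeta$ implies $r_i\ge l$. The code consists of the $\mathbf g_i$ with $r_i\ge1$, with $q_i=2^{r_i}\le m$. By (P3) and (\ref{eq_levels}),
$$R_{\rm c}=\frac{\ln2}m\sum_{l=1}^r\#\{i:r_i\ge l\}\ge C-\frac1m-rm^{-c_0}\ge C-m^{-c_0/2}.$$

Write $d_i/q_i=\sum_{l\le r_i}b_{i,l}2^{-l}$ with bits $b_{i,l}$. The codeword is $\sum_l2^{-l}\sum_{i:r_i\ge l}b_{i,l}\mathbf g_i$. Decode the levels in the order $l=r,\ldots,1$. After the levels above $l$ are subtracted, multiplication by $2^{l-1}$ removes the levels below $l$ and leaves
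$$\frac12\sum_{i:r_i\ge l}b_{i,l}\mathbf g_i+2^{l-1}\mathbf w\in\mathbb T^m .$$
This is a polar codeword sent over $W_l$. By (P1) and the union bound over the levels, $\varepsilon\le4rm\zeta\le\exp(-m^{c_0/2})$. Decoding takes $O(rm\ln m)$ operations. The Kronecker structure gives a product with $\mathbf G$ in $O(m\ln m)$ operations.
\end{IEEEproof}

\subsection{From a Robust Estimate to the Exact MLE}\label{sec_mle}
The estimate $\tilde{\mathsf N}$ is not defined through the likelihood, and $\mathcal F_D$ is exponentially large. The next result shows that the existence of a reliable estimate already excludes distant maximizers of (\ref{eq_ll}). Gradients and Hessians are taken on $\mathbb C=\mathbb R^2$, and $\mathbf I$ is the $2\times2$ identity matrix.

\begin{proposition}\label{prop_mle}
Fix $u>0$. There is $\delta_0>0$ with the following property. Let all moduli have magnitude $\Delta$, let $D\ge\Delta$, and let $1/L<\delta\le\delta_0$. Suppose that an estimate satisfies $\Pr\{|\tilde{\mathsf N}-\mathsf N|>\delta\Delta\}\le\eta$ whenever $|\mathsf N|\le5D$. Then, for every $\mathsf N\in\mathcal F_D$, the following hold except with probability $O(L\sqrt\eta+e^{-\Omega(\delta^2L)})$.
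\begin{enumerate}
\item $\hat{\mathsf N}_{\rm MLE}$ is unique, and $|\hat{\mathsf N}_{\rm MLE}-\mathsf N|\le3\delta\Delta$.
\item $\nabla^2\mathcal L(\mathsf z)=-L\Delta^{-2}(J\mathbf I+O(\delta))$ whenever $|\mathsf z-\mathsf N|\le7\delta\Delta$.
\item For every integer $t\ge1$, $\hat{\mathsf N}_{\rm MLE}$ is computed from $\tilde{\mathsf N}$ and the observations to within $2^{-t}\Delta$ in $O(tL)$ operations.
\end{enumerate}
\end{proposition}

Appendix C contains the proof.

\subsection{Main Result}

\begin{theorem}\label{th_main}
There is an absolute constant $c>0$ such that the following holds for every fixed $u>0$ and all sufficiently large $L$. In deterministic time polynomial in $L$, one can compute Gaussian integers $\mathsf M_1,\ldots,\mathsf M_L$ of a common magnitude $\Delta$, not necessarily distinct, and a dynamic range
$$D\ge\Delta\exp(LC-L^{1-c})$$
with these properties under the noise level $\sigma=u\Delta$.
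\begin{enumerate}
\item For every $\mathsf N\in\mathcal F_D$, with probability at least $1-\exp(-L^c)$, the exact MLE is unique, satisfies $|\hat{\mathsf N}_{\rm MLE}-\mathsf N|\le6\Delta L^{-1/4}$, and is computed to within $2^{-t}\Delta$ in $O(L\ln L\ln\ln L+tL)$ operations for every integer $t\ge1$.
\item For any sequence of inputs $\mathsf N\in\mathcal F_D$ at distance at least $\Delta$ from the boundary, $\sqrt{LJ}(\hat{\mathsf N}_{\rm MLE}-\mathsf N)/\Delta$ converges in distribution to a standard Gaussian vector in $\mathbb R^2$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $m$ be the largest power of two with $m^4\le L$, so that $m>L^{1/4}/2$. Apply Theorem \ref{th_transfer} to the code of Proposition \ref{prop_polar}. The rate is at least $C-m^{-c_0/2}-m^{-1/3}$. The estimate $\tilde{\mathsf N}$ takes $O(L\ln L\ln\ln L)$ operations. It satisfies the hypothesis of Proposition \ref{prop_mle} with $\delta=1/m$ and $\eta=O(L\exp(-m^{c_0/2}))$. Since $\delta^2L\ge m^2$, the bound on $D$ and part 1) follow with $c=c_0/13$.

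For part 2), work on the event of Proposition \ref{prop_mle}. The MLE is an interior point, so the gradient vanishes there. Integrating the Hessian along the segment from $\mathsf N$ to $\hat{\mathsf N}_{\rm MLE}$ gives
$$\Delta\nabla\mathcal L(\mathsf N)=L\big(J\mathbf I+O(1/m)\big)(\hat{\mathsf N}_{\rm MLE}-\mathsf N)/\Delta .$$
The left side is a sum of $L$ independent, uniformly bounded vectors, each a rotation of $\nabla\ln F(\mathsf w_i)$. Each has mean $0$ and covariance $J\mathbf I$. The Lindeberg central limit theorem gives the claim.
\end{IEEEproof}

By Theorems \ref{th_converse} and \ref{th_main}, $C$ is the exact threshold rate for robust reconstruction, for every fixed tolerance $\tau$. The limiting variance $\Delta^2/(LJ)$ per coordinate is the Cram\'er--Rao bound. It is the same as if all $L$ channels had one modulus and measured an input of known coarse position. In this sense, the extension of the range costs no accuracy.

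\textbf{Remark 2}: As in \cite{Li_2025}, we count operations on real numbers. Some of these numbers are exponentially large in $L$, as is $\mathsf N/\Delta$ itself, so this is not a count of bit operations. Also, part 2) concerns the limiting distribution. It does not bound the mean square error, to which rare failures may contribute heavily.

\section{Comparison of Complex-Valued and Real-Valued Moduli}\label{sec_exp}
A \emph{separable system} observes $\mathrm{Re}(\mathsf N)$ modulo $L$ real moduli and $\mathrm{Im}(\mathsf N)$ modulo $L$ real moduli, all at most $\Delta$, with independent Gaussian noises of variance $\sigma^2$. It uses the same number $2L$ of SR-ADCs as a system with $L$ complex moduli. For $D=\Delta e^{LR}$, let $P_{\rm sep}$ and $P_{\rm com}$ be the infima of the failure probability over all separable and all complex systems, respectively, with arbitrary estimates.

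For $0<\alpha\le1$, let $\psi(\alpha)=\ln\int f^\alpha$ and $g_\alpha=f^\alpha e^{-\psi(\alpha)}$, and put
$$R_\alpha=\int g_\alpha\ln g_\alpha=\alpha\psi'(\alpha)-\psi(\alpha),\qquad E_\alpha=\int g_\alpha\ln\frac{g_\alpha}f=(\alpha-1)\psi'(\alpha)-\psi(\alpha).$$
Since $f$ is not constant, $\psi''>0$. Hence, as $\alpha$ increases to $1$, $R_\alpha$ increases strictly to $C$ and $E_\alpha$ decreases strictly to $0$. The relation $E(R_\alpha)=E_\alpha$ defines the sphere-packing exponent $E(R)$ of the wrapped Gaussian channel.

\begin{theorem}\label{th_exponent}
Fix $u,\tau>0$. There is $R^*<C$ such that, for every fixed $R\in(R^*,C)$,
$$P_{\rm com}=e^{-2LE(R)+o(L)}\qquad\text{and}\qquad P_{\rm sep}\ge e^{-LE(R)-o(L)}.$$
The first exponent is attained by Gaussian integer moduli of equal magnitude. In particular, $P_{\rm com}\le P_{\rm sep}^{2-o(1)}$.
\end{theorem}

\begin{IEEEproof}
Normalize $\Delta=1$ and write $R=R_\alpha$.

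\emph{Lower bounds.} Let $\mathsf N$ be uniform on $\mathcal F_D$. As in Theorem \ref{th_converse}, we may assume that all normalized noises have pdf $f$. For a complex system, take $d=2$. For a separable system, take $d=1$ and consider only the error in $\mathrm{Re}(\mathsf N)$. The observations of $\mathrm{Im}(\mathsf N)$ are independent of this part of the problem and act as a randomization. Let $p$ be the probability of an error larger than $\tau$. Let $p'$ be the same probability when the $dL$ noises have pdf $g_{\alpha'}$, where $\alpha'<\alpha$ is fixed. By Proposition \ref{prop_converse}, $p'\to1$ uniformly over all systems. The data processing inequality for relative entropy gives
$$dLE_{\alpha'}\ge p'\ln(1/p)-\ln2 .$$
Letting $L\to\infty$ and then $\alpha'\to\alpha$ gives $p\ge e^{-dLE_\alpha-o(L)}$. This proves both lower bounds.

\emph{Upper bound.} Let $\theta$ be uniform on $[0,2\pi)$, and let $\Phi$ be a smooth $\mathbb Z[\mathrm i]$-periodic function. Then
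\begin{equation}\label{eq_circle}
\mathbb E_\theta\,\Phi(\mathsf w+\mathsf de^{\mathrm i\theta})\to\int_{\mathbb T^2}\Phi\qquad\text{as }|\mathsf d|\to\infty,
\end{equation}
uniformly in $\mathsf w$. Indeed, the Fourier series of $\Phi$ converges absolutely. Averaging multiplies the term of frequency $\mathsf h\ne0$ by the Bessel value $J_0(2\pi|\mathsf h||\mathsf d|)$, which is bounded by $1$ and tends to $0$.

The function
$$\beta(r)=\mathbb E_\theta\int_{\mathbb T^2}\sqrt{F(\mathsf w)F(\mathsf w+re^{\mathrm i\theta})}\,\mathrm d\mathsf w$$
is continuous. It is less than $1$ for $r>0$ by the Cauchy--Schwarz inequality, since $F$ has no period outside $\mathbb Z[\mathrm i]$. By (\ref{eq_circle}), it tends to $(\int\sqrt F)^2<1$. Thus $\beta^*=\sup_{r\ge\tau/2}\beta(r)<1$. Choose $R^*\in[R_{1/2},C)$ with $2E(R^*)\le-\ln\beta^*$, and let $R>R^*$.

Draw independent uniform angles $\theta_1,\ldots,\theta_L$. Estimate $\mathsf N$ by maximizing $\prod_iF(\mathsf y_i-\mathsf ze^{\mathrm i\theta_i})$ over the grid $\mathcal G=\mathcal F_D\cap L^{-1}\mathbb Z[\mathrm i]$. By Property \ref{pr_cordic} and multiplication by powers of $\mathrm i$, there are Gaussian integers of equal magnitude whose normalized reciprocals are as close to the $e^{\mathrm i\theta_i}$ as we wish. With these moduli, every $\mathsf N\in\mathcal F_D$ has a grid point $\mathsf z_0$ within $\sqrt2/L$ such that
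$$\mathsf y_i\equiv\mathsf z_0e^{\mathrm i\theta_i}+\mathsf w_i+\mathsf o_i,\qquad|\mathsf o_i|\le2/L .$$
By Property \ref{pr_offset}, for large $L$ the failure probability is at most $e^{4\lambda}$ times the probability that
$$\Lambda_{\mathsf d}=\prod_{i=1}^L\frac{F(\mathsf w_i+\mathsf de^{\mathrm i\theta_i})}{F(\mathsf w_i)}\ge1\quad\text{for some }\mathsf d\in\mathcal G-\mathcal G\text{ with }|\mathsf d|\ge\tau/2 .$$
This event does not depend on $\mathsf N$. We bound its probability on average over the angles.

There are $O(L^4)$ such differences with $|\mathsf d|\le L$. Each contributes at most $\mathbb E\Lambda_{\mathsf d}^{1/2}\le(\beta^*)^L\le e^{-2LE_\alpha}$.

There are $O(L^2e^{2LR})$ differences with $|\mathsf d|>L$. For these, (\ref{eq_circle}) with $\Phi=F^\alpha$ gives
$$\mathbb E_\theta\Lambda_{\mathsf d}^\alpha\le e^{2L\psi(\alpha)+o(L)}\prod_iF(\mathsf w_i)^{-\alpha}.$$
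Put $\rho=1/\alpha-1\in(0,1)$. We use $\min\{1,x\}\le x^\rho$ and $1-\alpha\rho=\alpha$. The total contribution of these differences is at most
$$\mathbb E_{\mathsf w}\Big(\sum_{|\mathsf d|>L}\mathbb E_\theta\Lambda_{\mathsf d}^\alpha\Big)^\rho\le e^{2L(\rho R_\alpha+(1+\rho)\psi(\alpha))+o(L)}=e^{-2LE_\alpha+o(L)}.$$
Some choice of the angles is at least as good as the average.
\end{IEEEproof}

\textbf{Remark 3}: A separable system fails when the noise is unusually large in the $L$ converters of one axis. Phase shifts spread both coordinates over all $2L$ converters. A failure then requires unusually large noise in twice as many converters, which explains the factor $2$.

\section{Conclusion}
For independent wrapped Gaussian errors at a fixed relative noise level, the largest exponential growth rate of the dynamic range of a robust C-CRT is the channel capacity $C$. A conversion of linear codes into Gaussian integer moduli attains this rate with identical SR-ADCs and a polynomially small gap. With high probability, the exact MLE is then computed in a nearly linear number of operations. At rates close to $C$, the best complex moduli have at least twice the failure exponent of any separable system. The results are asymptotic in $L$, the constant $c$ has not been optimized, and the analysis assumes phase shifts that are accurate to a small fraction of $\Delta/D$. We do not know whether the exponent of Theorem \ref{th_exponent} can be attained by a fast algorithm.

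\section*{Appendix}
\subsection*{A. Proof of Properties \ref{pr_offset} to \ref{pr_cordic}}
\textbf{Property \ref{pr_offset}}: The pdf of $\mathbf w+\mathbf o$ at $\mathbf y$ is $\prod_jf(y_j-o_j)$, and $f(y_j-o_j)\le e^{\lambda|o_j|}f(y_j)$.

\textbf{Property \ref{pr_mean}}: The average of the $e^{2\pi\mathrm iy_j}$ has mean $ae^{2\pi\mathrm ix}$, where $a=e^{-2\pi^2u^2}$. If $\|\hat x-x\|>\delta$, then the average differs from its mean by at least $a\sin(2\pi\delta)\ge4a\delta$. Its real or imaginary part then deviates by at least $2\sqrt2a\delta$. By Hoeffding's inequality, each of these two events has probability at most $2e^{-4a^2K\delta^2}$.

\textbf{Property \ref{pr_cordic}}: Conjugate factors have the same magnitude. Moreover, $\Delta/\mathsf M=\exp(\mathrm i\sum_l\mp a_l)$, where $a_l=\arctan2^{-l}$. By concavity, $a_l\le2a_{l+1}$. Start with the residual $\theta$, which has magnitude at most $2a_0$. At step $l$, subtract $a_l$ if the residual is nonnegative and add $a_l$ otherwise. By induction, the residual after step $l$ has magnitude at most $a_l$. The final error is at most $a_b\le2^{-b}$.

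\subsection*{B. Two Facts on Polarization}
\textbf{Derivation of (P3)}: For a uniform index $i$, the $i$-th synthetic channel is obtained from $W$ by $\nu$ independent fair choices between two transforms. Let $I^{(j)}$ and $Z^{(j)}$ be the capacity and the Bhattacharyya parameter after $j$ steps. By \cite{Arikan_2009}, $\mathbb EI^{(j)}=I(W)$ and $I^{(j)}\le(1-(Z^{(j)})^2)^{1/2}$. One transform squares $Z^{(j)}$, and the other at most doubles it. By \cite{GX_2015}, there is an absolute constant $\gamma<1$ such that each step multiplies the expectation of $(Z^{(j)}(1-Z^{(j)}))^{1/2}$ by at most $\gamma$. On the event $Z^{(j)}>\gamma^j$, we have $I^{(j)}\le(2\gamma^{-j}Z^{(j)}(1-Z^{(j)}))^{1/2}$. Hence
$$I(W)\le\Pr\{Z^{(j)}\le\gamma^j\}+\sqrt2\,\gamma^{j/2}.$$
Let $j'=\lfloor a\nu\rfloor$ and $j=\nu-j'$, where $a>0$ is an absolute constant so small that $2^{j'}\gamma^j\le\frac12$ for large $\nu$. If $Z^{(j)}\le\gamma^j$ and the last $j'$ steps contain $p$ squarings, then
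$$Z^{(\nu)}\le(2^{j'}\gamma^j)^{2^p}\le2^{-2^p}.$$
By Hoeffding's inequality, $p\ge j'/4$ except with probability $e^{-j'/8}$. Since $m=2^\nu$, this proves (P3).

\textbf{Computation of $Z_i(W_l)$}: We use quantized density evolution, as in \cite{MT_2009,TV_2013}. By symmetry, $Z_i(W_l)=\mathbb Ee^{-X/2}$, where $X$ is the log likelihood ratio of the synthetic channel under the all-zero input. The variable $X$ is computed by a binary tree from $m$ independent log likelihood ratios of $W_l$. Each node applies $x+y$ or $2\,\mathrm{artanh}(\tanh\frac x2\tanh\frac y2)$. Both maps are $1$-Lipschitz in each argument and are bounded in magnitude by $|x|+|y|$.

For $v\ge u$, the pdf $f_v$ is an average of translates of $f$, so $|f_v'|\le\lambda f_v$. The ratios at the leaves are therefore bounded and Lipschitz functions of the channel output, uniformly in $l$. Divide $\mathbb T$ into $m^3$ equal cells, replace each output by the midpoint of its cell, and round the value at every node to a multiple of $m^{-2}$. This changes $X$ by $O(1/m)$. Approximating the cell probabilities by the midpoint rule changes the expectation by a factor $1+O(m^{-2})$. Each node now takes $O(m^3)$ values, so its distribution is computed from those of its two children in polynomial time. For large $m$, the result is within a factor $2$ of $Z_i(W_l)$.

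\subsection*{C. Proof of Proposition \ref{prop_mle}}
Normalize $\Delta=1$, and take $\delta_0\le\frac1{14}$. We may assume that $0<\eta\le1$.

\emph{Distant points.} Let $\mathcal E$ be the event that $\mathcal L(\mathsf N+\mathsf d)\ge\mathcal L(\mathsf N)$ for some $\mathsf d$ with $3\delta\le|\mathsf d|\le2D$. Since $\mathcal L(\mathsf N+\mathsf d)=\sum_i\ln F(\mathsf w_i-\mathsf d/\mathsf M_i)$, this event depends only on the noises. To bound its probability, let $\mathsf N$ be uniform on the disc $\mathcal O$ of radius $5D$ about $0$, independently of the noises. The posterior pdf $p(\mathsf z)$ is proportional to $e^{\mathcal L(\mathsf z)}$ on $\mathcal O$. Let $\mathcal B$ be the closed disc of radius $\delta$ about $\tilde{\mathsf N}$, and let $X$ be the posterior probability of $\mathcal O\setminus\mathcal B$. Then $\mathbb EX=\Pr\{\mathsf N\notin\mathcal B\}\le\eta$. For $a>0$, conditioning on the observations gives
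$$\Pr\{\mathsf N\in\mathcal B,\ p(\mathsf N)<a\}\le\pi\delta^2a\le a .$$

Suppose that $\mathcal E$ occurs, $|\mathsf N|\le2D$, $\mathsf N\in\mathcal B$ and $p(\mathsf N)\ge a$. The disc of radius $1/L$ about $\mathsf N+\mathsf d$ then lies in $\mathcal O\setminus\mathcal B$. As $|\nabla\mathcal L|\le2\lambda L$, we have $p\ge e^{-2\lambda}a$ on this disc. Hence $X\ge e^{-2\lambda}a/L^2$. The event $|\mathsf N|\le2D$ has probability $\frac4{25}$ and is independent of $\mathcal E$. By Markov's inequality,
$$\tfrac4{25}\Pr(\mathcal E)\le\eta+a+e^{2\lambda}L^2\eta/a .$$
Taking $a=L\sqrt\eta$ gives $\Pr(\mathcal E)=O(L\sqrt\eta)$.

\emph{Nearby points.} Now fix $\mathsf N\in\mathcal F_D$. The expected Hessian of $\ln F(\mathsf w_i)$ is $-J\mathbf I$, and this matrix is invariant under rotations. Thus $\nabla^2\mathcal L(\mathsf N)$ is a sum of $L$ independent bounded matrices with mean $-J\mathbf I$. By Hoeffding's inequality, it equals $-L(J\mathbf I+O(\delta))$ except with probability $O(e^{-\Omega(\delta^2L)})$. The third derivatives of $\mathcal L$ are $O(L)$, and part 2) follows.

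Assume that part 2) holds, that $|\tilde{\mathsf N}-\mathsf N|\le\delta$, and that $\mathcal E$ does not occur. The set $\mathcal F_D$ is compact and has diameter less than $2D$. So maximizers of $\mathcal L$ over $\mathcal F_D$ exist, and all of them are within $3\delta$ of $\mathsf N$. They lie in the rectangle
$$\mathcal K=\{\mathsf z\in\mathcal F_D:|\mathsf z-\tilde{\mathsf N}|_\infty\le4\delta\},$$
all of whose points are within $7\delta$ of $\mathsf N$. Let $\Pi$ be the nearest-point projection onto $\mathcal K$. If $\delta_0$ is small enough, part 2) shows that
$$\mathsf z\mapsto\Pi\big(\mathsf z+\nabla\mathcal L(\mathsf z)/(LJ)\big)$$
is a contraction of $\mathcal K$ with ratio at most $\frac12$. Every maximizer is a fixed point of this map, so the maximizer is unique. This proves part 1). The diameter of $\mathcal K$ is at most $1$. Hence $t$ iterations from $\Pi(\tilde{\mathsf N})$ give an error of at most $2^{-t}$, and each iteration takes $O(L)$ operations. This proves part 3). \hfill$\blacksquare$

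\end{document}
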